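\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\tF}{\tilde{F}}

\title{Learning with Arbitrary Concave Penalties\\ at a Penalty-Independent Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Kwok showed that a smooth loss with a nonconvex total variation regularizer can be handled by inexact convex proximal steps: every limit point is critical, and the best residual decreases as $O(1/T)$. Their theorem needs a penalty with finite slope and bounded curvature, and its constants grow with that curvature. In this paper, we remove both requirements and all dependence on the penalty. We allow any nondecreasing concave penalties, including capped-$\ell_1$, $\ell_p$ and $\ell_0$, on any graph or hypergraph with $d$ vertices. For an $L$-smooth loss and initial gap $\Delta$, a deterministic algorithm uses $T$ inexact convex proximal steps to find $x$ with
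$F(y)\ge F(x)-\frac M2\|y-x\|^2-O(\Delta/T)$ for all $y$, where $M=O(Ld)$. All hidden constants are absolute. Every limit point is therefore a fixed point of the exact nonconvex proximal map, which is NP-hard to evaluate. The exponent of $d$ is optimal: for every $a>0$, a descent method cannot reach $M=Ld^{1-a}$ in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The result extends to arbitrary linear forms, with $d$ replaced by a condition number. For smooth penalties, the same algorithm also has a dimension-free guarantee on images, without knowing the curvature.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex regularization, Inexact proximal algorithm, Total variation, Potts model, Randomized rounding

\section{Introduction}
\label{sec:intro}

Many estimators in machine learning and imaging are defined by a problem of the form
\begin{equation}
\min_{x\in\R^d} F(x)\equiv f(x)+g(x),
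\qquad
g(x)=\sum_{i=1}^K\kappa_i(\omega_i(x)).
\label{eq:pro}
\end{equation}
Here, $f$ is a smooth loss, each seminorm $\omega_i$ measures a feature that should usually vanish, and each $\kappa_i$ is a concave penalty. In nonconvex total variation (TV), for example, $\omega_i(x)$ is the absolute difference of two neighboring pixels. Some common penalties are listed in Table~\ref{tab:pen}.

\begin{table}[ht]
\centering
\caption{Concave penalties, with slope $\kappa'(0)$ and Lipschitz constant $\rho$ of $\kappa'$. Here, $\mu,\gamma>0$ and $0<p<1$. The theorem of \citet{yk} needs $\rho<\infty$.}
\label{tab:pen}
\begin{tabular}{c|c|c|c}
\hline
 & $\kappa(s)$ & $\kappa'(0)$ & $\rho$\\ \hline
log-sum & $\mu\log(1+s/\gamma)$ & $\mu/\gamma$ & $\mu/\gamma^2$\\
Geman & $\mu s/(\gamma+s)$ & $\mu/\gamma$ & $2\mu/\gamma^2$\\
capped-$\ell_1$ & $\mu\min(s,\gamma)$ & $\mu$ & $\infty$\\
$\ell_p$ & $\mu s^p$ & $\infty$ & $\infty$\\
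$\ell_0$ (Potts) & $\mu\,\mathbf{1}[s>0]$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\end{table}

When the terms of $g$ share variables, its proximal step is intractable in general. \citet{yk} avoid this step by moving the smooth concave part of $g$ into the loss. Their convergence theorem, stated for nonconvex TV in their Section~4.1.3, then needs only inexact proximal steps of the convex TV regularizer. It shows that all limit points are critical, and a companion proposition gives an $O(1/T)$ rate.

This leaves two difficulties. First, the last three penalties in Table~\ref{tab:pen} are excluded. Second, the stepsize and the rate deteriorate as $\gamma\to0$ in the first two, which is the regime in which they approximate $\ell_0$. Later work covers nonsmooth penalties in several ways (Section~\ref{sec:rel}). However, criticality alone says little about such penalties. In Potts denoising, for instance, the best constant image is a local minimizer whatever the data.

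In this paper, we ask for an inequality that holds over the whole space:
\begin{equation}
F(y)\ge F(x)-\frac M2\|y-x\|^2-\epsilon
\qquad\text{for all }y\in\R^d.
\label{eq:goal}
\end{equation}
This is the type of guarantee that exact nonconvex proximal steps provide. We obtain it from inexact convex ones.
\begin{itemize}
\item For TV on any graph or hypergraph, and all nondecreasing concave penalties, $T$ steps give \eqref{eq:goal} with $M=370Ld$ and $\epsilon=184\Delta/T$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Here, $L$ is the smoothness constant of $f$ and $\Delta$ bounds the initial objective gap. No slope, curvature, threshold or weight of a penalty appears, and neither does the size of the iterates. The guarantee holds at the latest iterate. An analogous result holds when the $\omega_i$ are absolute values of arbitrary linear forms.
\item When the penalties are $\rho$-smooth, the same run on an image also gives \eqref{eq:goal} with $M=2L+32\rho$. The order of the guarantee of \citet{yk} is thus retained, with a stepsize that does not involve $\rho$.
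\item Unless $\mathrm{P}=\mathrm{NP}$, no efficient descent method can replace $Ld$ by $Ld^{1-a}$ on general graphs. If one Euclidean group norm is added to $g$, no polynomial in $d$ can be achieved (Theorem~\ref{thm:hard}). This is why our penalty-independent bound does not cover the Euclidean groups in the family of \citet{yk}.
\end{itemize}
To our knowledge, this is the first polynomial bound for \eqref{eq:goal} on these problems that is uniform over all concave penalties.

Section~\ref{sec:rel} discusses earlier results. Section~\ref{sec:idea} introduces the two operations behind our method, and Section~\ref{sec:alg} combines them with the proximal algorithm. Section~\ref{sec:hard} gives the lower bounds, and Section~\ref{sec:conc} concludes. Proofs are collected in Appendix~\ref{sec:proof}.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $x_j$ for a coordinate, and $x^t$ for an iterate. Let $\omega(x)=\max_i\omega_i(x)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Fr\'echet subdifferential $\hat\partial F(x)$ consists of all $q$ with $F(y)\ge F(x)+\langle q,y-x\rangle+o(\|y-x\|)$. A point $x$ is \emph{critical} if $0\in\hat\partial F(x)$. In the setting of \citet{yk}, this agrees with their definition. The smallest $\epsilon$ in \eqref{eq:goal} is the \emph{proximal gap}
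\[
G_M(x)=F(x)-\inf_y\Big\{F(y)+\frac M2\|y-x\|^2\Big\}.
\]
It is nonnegative, and nonincreasing in $M$.

\section{Related Works}
\label{sec:rel}

\subsection{Inexact Convex Proximal Steps}

For a $\rho$-smooth penalty, \citet{yk} write $F=\bar f+\breve g$. The function $\breve g$ is a multiple of the usual convex regularizer, and $\bar f$ is $\bar L$-smooth with $\bar L$ growing linearly in $\rho$. They run an inexact version of the accelerated method of \citet{ll}, with stepsize below $1/\bar L$ and summable duality gaps. The iterates have a limit point, all limit points are critical, and the smallest squared proximal residual among $T$ iterations is $O(1/T)$. \citet{yao17} reduce the number of proximal steps per iteration. Weakly convex regularizers are treated by \citet{bw} and \citet{kmpt}, whose methods depend on the modulus of weak convexity. For such objectives, it is standard to measure stationarity through the Moreau envelope \citep{dd}, as $G_M$ does.

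\subsection{Nonconvex Proximal Steps}

If the proximal step of $g$ is available, smoothness of the penalty is unnecessary \citep{abs,ll}. An exact proximal gradient step from $x$ to $x^+$ with stepsize $1/L$ satisfies $G_{2L}(x)\le F(x)-F(x^+)$. Its fixed points are the $L$-stationary points, in the terminology of \citet{be}. Inexact versions are studied by \citet{yao17} and \citet{gu}. These methods work with the nonconvex subproblem, whose global solution is NP-hard for the Potts model.

\subsection{Reweighting, Smoothing and Difference-of-Convex Algorithms}

Replacing each penalty by a tangent gives the reweighted $\ell_1$ method \citep{cwb}. For composite $\ell_p$ penalties, \citet{lmdz} find an $\epsilon$-KKT point in $O(\epsilon^{p-4})$ iterations. \citet{wlz} give a convergent method for non-Lipschitz anisotropic models. \citet{lpt} smooth each term by its Moreau envelope, and prove stationarity of limit points under a constraint qualification. \citet{zmpt} analyze the complexity of a single-loop variant.

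Concave kinks, as in capped-$\ell_1$, can trap linearization methods at points that have descent directions. \citet{pra} obtain directional stationarity by examining nearly active pieces, of which there can be exponentially many. Randomized alternatives \citep{pra,fy,gh} give directional stationarity of limit points almost surely. These results do not bound $G_M$ for an $M$ that is independent of the penalty.

\subsection{Truncation, Graph Cuts and Rounding}

Several of our ingredients have precedents. Making a penalty linear near zero is a common approximation \citep{lu,lz}. Testing a minimizer along directions on which the regularizer is concave goes back at least to \citet{nik}. Rounding all coordinates with one random threshold is classical \citep{btv}, as is derandomization by conditional expectations. Conformal circuit decompositions are due to \citet{rock}, and the associated condition numbers are surveyed by \citet{env}.

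For a separable loss and finitely many labels, graph cuts and linear programming give multiplicative approximations of the optimal value \citep{bvz,kt}. That guarantee is of a different kind from \eqref{eq:goal}. Our lower bound builds on the connection between the Potts model and multiway cuts used by \citet{bvz}.

\section{Removing the Dependence on the Penalty}
\label{sec:idea}

We keep the two assumptions of \citet{yk} on \eqref{eq:pro}.
\begin{itemize}
\item[A1.] $\inf F>-\infty$, and $F(x)\to\infty$ as $\|x\|\to\infty$.
\item[A2.] $f$ is $L$-smooth. It need not be convex.
\end{itemize}
Each $\kappa_i:[0,\infty)\to[0,\infty)$ is only required to be concave and nondecreasing, with $\kappa_i(0)=0$. It may jump at zero. Such a function is lower semicontinuous, and hence so is $F$. We access $\kappa_i$ through its values and its right derivative at positive arguments.

The seminorms take one of the following forms. Each form comes with a constant $\Gamma$.
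\begin{enumerate}
\item[\textbf{B1.}] $\omega_i(x)=\max_{j\in S_i}x_j-\min_{j\in S_i}x_j$, where $\emptyset\ne S_i\subseteq\{0,1,\dots,d\}$ and $x_0\equiv0$. Pairs $S_i=\{j,j'\}$ give TV on a graph, and pairs $\{0,j\}$ give lasso terms. We set $\Gamma=d$.
\item[\textbf{B2.}] $\omega_i(x)=|a_i^\top x|$, where the $a_i^\top$ are the rows of a nonzero matrix $A$. A \emph{circuit} is a nonzero $c\in(\ker A)^\perp$ for which the support of $Ac$ is minimal under inclusion. Let $\chi$ be any number such that
\[
\|c\|\le\chi\,|a_i^\top c|
\quad\text{for every circuit $c$ and every $i$ with $a_i^\top c\neq0$.}
\]
It exists because there are finitely many circuits up to scaling. We set $\Gamma=d^2\chi^2$.
\end{enumerate}

A general concave penalty can be singular at zero and can have kinks elsewhere. We deal with these separately, one length scale at a time. For $\theta>0$, let
\begin{equation}
\lambda_i=\frac{\kappa_i(3\theta)}{3\theta},
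\qquad
\tk_i(s)=\min\{\kappa_i(s),\lambda_i s\},
\qquad
\tF=f+\sum_{i}\tk_i\circ\omega_i.
\label{eq:trunc}
\end{equation}
Since $\kappa_i(s)/s$ is nonincreasing, $\tk_i$ is linear on $[0,3\theta]$ and equals $\kappa_i$ on $[3\theta,\infty)$. It is concave, nondecreasing and Lipschitz, and $\tF\le F$.

The difference $F-\tF$ need not be small. For $\ell_0$, its supremum does not even tend to zero with $\theta$. The following shows that it can nevertheless be removed by a small unbiased perturbation.

\begin{proposition}[Rounding]
\label{pr:round}
For any $u\in\R^d$ and $h>0$, there is a random vector $\hat u$, taking at most $d+1$ values, such that $\E\hat u=u$, $\E\|\hat u-u\|^2\le\Gamma h^2/4$, and for every $i$,
\[
\E\,\omega_i(\hat u)=\omega_i(u),
\qquad
\omega_i(\hat u)\in\{0\}\cup[h,\infty).
\]
\end{proposition}

\begin{corollary}
\label{cor:round}
Let $\tau\ge L$ and $h=3\theta$. Among the values $y$ of $\hat u$, let $\mathrm{round}(u)$ minimize
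$\langle\nabla f(u),y-u\rangle+\frac\tau2\|y-u\|^2+g(y)$. Then
$F(\mathrm{round}(u))\le\tF(u)+\frac98\tau\Gamma\theta^2$.
\end{corollary}

Thus, the cost of returning from $\tF$ to $F$ is governed by the curvature of the loss alone.

For the kinks, we look for one short direction along which every $\omega_i$ is affine, and along which many of them change by at least $\theta$. The regularizer is concave on such a segment. If the kinks are significant in total, one of the two endpoints must then decrease $\tF$.

\begin{proposition}[Probing]
\label{pr:probe}
For any $x\in\R^d$, $\theta>0$ and $\beta_1,\dots,\beta_K\ge0$, there is a vector $v$ such that $\|v\|^2\le\Gamma\theta^2$,
$\omega_i(x+v)+\omega_i(x-v)=2\omega_i(x)$ for every $i$, and
\[
\sum_{i:\,|\omega_i(x+v)-\omega_i(x)|\ge\theta}\beta_i
\;\ge\;\frac18\sum_{i:\,\omega_i(x)\ge2\theta}\beta_i.
\]
\end{proposition}

The proofs construct $\mathrm{round}(u)$ and $v$ deterministically, with a number of arithmetic operations that is polynomial in $d$ and $K$. On a graph, $O(K+d\log d)$ operations suffice.

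\section{Use with the Proximal Algorithm}
\label{sec:alg}

\subsection{One Step at a Fixed Scale}

Fix $\tau\ge L$ with $\tau>0$. Given $x$ and $\theta$, let $s_i=\omega_i(x)$, and let $w_i\ge0$ be the right derivative of $\tk_i$ at $s_i$. The tangents $\ell_i(s)=\tk_i(s_i)+w_i(s-s_i)$ define the convex model
\begin{equation}
Q(y)=f(x)+\langle\nabla f(x),y-x\rangle+\frac\tau2\|y-x\|^2+\sum_i\ell_i(\omega_i(y)).
\label{eq:Q}
\end{equation}
Minimizing $Q$ is a proximal step for the convex regularizer $\sum_iw_i\omega_i$. As in \citet{yk}, its accuracy can be certified by a duality gap. The local error of the $i$th tangent is measured by
\begin{equation}
\beta_i=
\begin{cases}
2\tk_i(s_i)-\tk_i(s_i+\theta)-\tk_i(s_i-\theta)& s_i\ge2\theta,\\
0& s_i<2\theta.
\end{cases}
\label{eq:beta}
\end{equation}
Algorithm~\ref{alg:step} attempts to decrease $F$ by a given amount $\eta$. It uses one inexact proximal step and two gradients of $f$.

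\begin{algorithm}[ht]
\caption{$\mathrm{step}(x,\eta)$.}
\label{alg:step}
\begin{algorithmic}[1]
\STATE set $\theta=\sqrt{\eta/(\tau\Gamma)}$, and form \eqref{eq:trunc}, \eqref{eq:Q} and \eqref{eq:beta};
\STATE find $z$ with $Q(z)\le\min Q+\eta$;
\STATE obtain $v$ from Proposition~\ref{pr:probe};
\STATE let $u$ minimize $\tF$ over $\{z,\,x+v,\,x-v\}$;
\RETURN $\mathrm{round}(u)$.
\end{algorithmic}
\end{algorithm}

When the attempt fails, it certifies a lower bound on the original objective.

\begin{proposition}
\label{pr:step}
Suppose that $x^+=\mathrm{step}(x,\eta)$ satisfies $F(x^+)>F(x)-\eta$.
\begin{itemize}
\item[(i)] For all $y$ with $\tau\Gamma\,\omega(y-x)^2\le\eta$, we have
$F(y)\ge F(x)-\tau\|y-x\|^2-46\eta$.
\item[(ii)] If every $\kappa_i$ is $\rho$-smooth on $[0,\infty)$, then for all $y$,
\[
F(y)\ge F(x)-\tau\|y-x\|^2-2\rho\sum_i\omega_i(y-x)^2-46\eta.
\]
\end{itemize}
\end{proposition}

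\subsection{The Multiscale Algorithm}

Part (i) concerns only a neighborhood of $x$, so several scales are needed. Algorithm~\ref{alg:main} doubles $\eta$ after a failure and resets it after a success. A success at a large scale pays for the failures before it, and so no logarithmic factor appears in the rate.

\begin{algorithm}[ht]
\caption{Multiscale inexact proximal algorithm.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE choose $x^0$ and $\Delta>0$ with $\Delta\ge F(x^0)-\inf F$; set $x=x^0$;
\FOR{$t=1,2,\dots$}
\STATE $\epsilon_t=2^{-t}\Delta$; \ $\eta=\epsilon_t$;
\WHILE{$\eta<\Delta$}
\STATE $x^+=\mathrm{step}(x,\eta)$;
\IF{$F(x^+)\le F(x)-\eta$}
\STATE $x=x^+$; \ $\eta=\epsilon_t$;
\ELSE
\STATE $\eta=2\eta$;
\ENDIF
\ENDWHILE
\STATE $x^t=x$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Assume A1, A2, and either B1 or B2. For arbitrary nondecreasing concave penalties with $\kappa_i(0)=0$, Algorithm~\ref{alg:main} has the following properties.
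\begin{itemize}
\item[(i)] The iterate $x^t$ is produced within $2^{t+1}$ inexact proximal steps in total.
\item[(ii)] For all $t\ge1$ and $y\in\R^d$,
\begin{equation}
F(y)\ge F(x^t)-\tau\|y-x^t\|^2-92\,\tau\Gamma\,\omega(y-x^t)^2-46\,\epsilon_t.
\label{eq:main}
\end{equation}
\item[(iii)] If every $\kappa_i$ is $\rho$-smooth, then \eqref{eq:main} also holds with $92\tau\Gamma\omega(y-x^t)^2$ replaced by $2\rho\sum_i\omega_i(y-x^t)^2$.
\item[(iv)] The sequence $\{x^t\}$ is bounded. Each limit point satisfies \eqref{eq:main} with $\epsilon_t$ replaced by $0$, and is a critical point of \eqref{eq:pro}.
\end{itemize}
\end{theorem}

In terms of the proximal gap, this is an $O(1/T)$ rate.

\begin{corollary}
\label{cor:main}
Let $M=370\,\tau d$ under B1, and $M=2\tau+184\,\tau\Gamma\max_i\|a_i\|^2$ under B2. After $T\ge4$ inexact proximal steps, the latest iterate $x^t$ satisfies
\[
G_M(x^t)\le\frac{184\,\Delta}{T}.
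\]
Moreover, there is a point $\bar x$ with
$\|\bar x-x^t\|^2\le2G_M(x^t)/M$ and
$\mathrm{dist}(0,\hat\partial F(\bar x))^2\le8M\,G_M(x^t)$.
Every limit point $x^*$ has $G_M(x^*)=0$.
\end{corollary}

\begin{remark}
After a success, $x^+$ may be replaced by any point whose objective is no larger. Monitored extrapolation can therefore be added without changing the proof. If no bound $\Delta$ is known, let stage $t$ use $\epsilon_t=2^{-t}$ and the test $\eta<2^t$. With $\Delta_0=F(x^0)-\inf F$, the same proof gives at most $2^t\Delta_0+t(t+1)$ steps, and gives \eqref{eq:main} once $2^t\ge\Delta_0$.
\end{remark}

\begin{remark}
A feature of the method of \citet{yk} is that its convex regularizer is fixed. This can be kept whenever $\omega_i(x)=|a_i^\top x|$, which includes graphs. Add to $Q$ the terms
\[
(\lambda_i-w_i)\big(|a_i^\top y|-\mathrm{sign}(a_i^\top x)\,a_i^\top y\big).
\]
The nonsmooth part of $Q$ becomes $\sum_i\lambda_i|a_i^\top y|$. For $\kappa_i=\mu_i\kappa$, this is a multiple of $\sum_i\mu_i|a_i^\top y|$. The $i$th added term is nonnegative, and vanishes unless $\omega_i(y-x)>s_i\ge3\theta$. In the smooth case, it is at most $2\rho s_i|a_i^\top y|\le\frac\rho2\omega_i(y-x)^2$ whenever it is nonzero. Hence the proofs are unchanged, except that $2\rho$ becomes $5\rho/2$.
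\end{remark}

\subsection{Example Use Cases}

\subsubsection{Nonconvex Total Variation}

For an image with $d$ pixels, B1 holds with $\omega(e)\le2\|e\|_\infty$ and $\sum_i\omega_i(e)^2\le8\|e\|^2$. Take $\tau=L$. Parts (ii) and (iii) of Theorem~\ref{thm:main} give
\[
G_M(x^t)\le\frac{184\Delta}{T},
\qquad
M=\min\{370Ld,\;2L+32\rho\},
\]
where $\rho=\infty$ is allowed. In fact, \eqref{eq:main} bounds $F(x^t)-F(y)$ by $369Ld\|y-x^t\|_\infty^2+46\epsilon_t$. For perturbations that change all pixels by comparable amounts, $d\|y-x^t\|_\infty^2$ is comparable to $\|y-x^t\|^2$. On these, only an absolute constant is lost relative to exact nonconvex proximal steps.

To see what this adds to criticality, take the Potts penalty with weight $\mu$ and $f(x)=\frac12\|x-b\|^2$. Suppose that $b=h$ on one half of the pixels and $b=-h$ on the other, with $m$ edges between the halves. The zero image is a local minimizer for every $h$, although $b$ is better as soon as $dh^2>2\mu m$. Taking $y=b/739$ in \eqref{eq:main} shows that zero cannot be a limit point once $dh^2>1478\mu m$. The two thresholds differ by an absolute factor.

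\subsubsection{Overlapping Groups and Analysis Sparsity}

With $S_i=\mathcal G_i\cup\{0\}$ and the $\ell_0$ penalty, $g$ is a weighted count of the nonzero groups $x_{\mathcal G_i}$. The groups may overlap arbitrarily. If $S_i$ consists of a pixel and its right and lower neighbors, the same penalty gives the isotropic Potts model. Both are instances of B1, as is the fused lasso with any concave penalties.

Under B2, suppose that $A$ is integral and its minors are at most $D$ in absolute value. By Cramer's rule, each circuit is proportional to the projection on $(\ker A)^\perp$ of an integer vector with entries at most $D$ in absolute value. We may thus take $\chi=D\sqrt d$ and $\Gamma=D^2d^3$.

\section{Limits of Penalty-Independent Guarantees}
\label{sec:hard}

Consider rational instances of \eqref{eq:pro} in which $F\ge0$ and $f$ is quadratic with identity Hessian, so that $L=1$. The \emph{$M$-descent problem} is the following: given $x^0$ and $\epsilon>0$, find $x$ with
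\[
F(x)\le F(x^0)\quad\text{and}\quad G_M(x)\le\epsilon.
\]
Under B1, Algorithm~\ref{alg:main} solves it for $M=370d$ with $O(1+F(x^0)/\epsilon)$ convex quadratic programs.

\begin{theorem}
\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm solves the $M$-descent problem in time polynomial in the input length and $F(x^0)/\epsilon$ in either of the following cases.
\begin{itemize}
\item[(i)] $M=d^{1-a}$ for a fixed $a\in(0,1)$, and $g$ is a weighted Potts regularizer on a graph.
\item[(ii)] $M=d^{c}$ for a fixed integer $c\ge1$, and $g$ is a Potts regularizer on a graph plus a positive multiple of the Euclidean norm of four coordinates.
\end{itemize}
\end{theorem}

By part (i), the exponent of $d$ in Corollary~\ref{cor:main} is optimal under B1. By part (ii), a polynomial bound that is independent of the penalties cannot extend to all regularizers of the form $\sum_i\kappa_i(\|A_ix\|)$.

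\section{Conclusion}
\label{sec:conc}

The convergence theorem of \citet{yk} for nonconvex TV rests on smoothness of the penalty. We showed that, with a rounding step and a probing step, concavity is enough. Inexact convex proximal steps then drive the proximal gap to zero at rate $O(1/T)$, with constants that do not depend on the penalty. On general graphs, the proximal parameter has the best possible exponent of the dimension unless $\mathrm{P}=\mathrm{NP}$. We do not know whether a smaller exponent is possible on the pixel grid, and we do not claim that the constant $\Gamma$ under B2 is optimal.

\appendix
\section{Proofs}
\label{sec:proof}

Under B2, we use the following standard fact about the subspace $\{Ax:x\in\R^d\}$.

\begin{lemma}[\citealp{rock}; see also \citealp{env}]
\label{lem:conf}
Every $x\in\R^d$ can be written as $c_0+\sum_{k=1}^rc_k$, where $r\le d$, $Ac_0=0$, the vectors $c_1,\dots,c_r$ are circuits, and every nonzero $a_i^\top c_k$ has the same sign as $a_i^\top x$. The decomposition can be found with polynomially many arithmetic operations.
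\end{lemma}

In particular, for all $\alpha_1,\dots,\alpha_r\ge0$,
\begin{equation}
\omega_i\Big(c_0+\sum_{k=1}^r\alpha_kc_k\Big)=\sum_{k=1}^r\alpha_k\,\omega_i(c_k).
\label{eq:conf}
\end{equation}

\subsection{Proposition~\ref{pr:round}}

\begin{proof}
Let $U$ be uniform on $[0,1)$.

\emph{Form B1.} Set $\hat u_j=h\lfloor u_j/h+U\rfloor$, which is consistent with $\hat u_0=0$. Each coordinate has mean $u_j$ and variance at most $h^2/4$. It jumps at most once as $U$ increases, so $\hat u$ takes at most $d+1$ values. For fixed $U$, one nondecreasing function is applied to all coordinates. Hence, if $j$ and $j'$ attain the maximum and minimum of $u$ on $S_i$, then $\omega_i(\hat u)=\hat u_j-\hat u_{j'}$. This is a nonnegative integer multiple of $h$, with mean $\omega_i(u)$.

\emph{Form B2.} Decompose $u$ by Lemma~\ref{lem:conf}, and set
\[
p_k=\min\Big\{1,\frac{\|c_k\|}{\chi h}\Big\},
\qquad
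\hat u=c_0+\sum_{k=1}^r\mathbf 1[U<p_k]\,\frac{c_k}{p_k}.
\]
This takes at most $d+1$ values and has mean $u$. By \eqref{eq:conf}, $\E\omega_i(\hat u)=\omega_i(u)$. As $\|c_k/p_k\|\ge\chi h$, every nonzero $\omega_i(c_k/p_k)$ is at least $h$. So is every nonzero $\omega_i(\hat u)$, again by \eqref{eq:conf}. The root-mean-square deviation of the $k$th summand is $\chi h\sqrt{p_k(1-p_k)}\le\chi h/2$. The triangle inequality gives $\E\|\hat u-u\|^2\le(d\chi h/2)^2$.
\end{proof}

\subsection{Corollary~\ref{cor:round}}

\begin{proof}
The functions $\kappa_i$ and $\tk_i$ agree on $\{0\}\cup[3\theta,\infty)$. By Proposition~\ref{pr:round} and Jensen's inequality,
\[
\E g(\hat u)=\sum_i\E\,\tk_i(\omega_i(\hat u))\le\sum_i\tk_i(\omega_i(u)).
\]
Using A2, and bounding a minimum by an average, we obtain
\[
F(\mathrm{round}(u))
\le f(u)+\E\Big[\langle\nabla f(u),\hat u-u\rangle+\frac\tau2\|\hat u-u\|^2+g(\hat u)\Big]
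\le\tF(u)+\frac\tau2\cdot\frac{9\Gamma\theta^2}{4}.
\]
On a graph, the minimum is found by sorting the jump times in $U$ and updating the incident edges at each jump.
\end{proof}

\subsection{Proposition~\ref{pr:probe}}

\begin{proof}
\emph{Form B1.} Let $\{\xi_l\}_{l\in\mathbb Z}$ be independent uniform bits. Define $\varphi(l\theta)=\theta\xi_l$, and interpolate linearly between consecutive knots. Then $\varphi:\R\to[0,\theta]$ is $1$-Lipschitz. Set $v_j=\varphi(x_j)-\varphi(0)$, so that $v_0=0$ and $\|v\|^2\le d\theta^2$.

Both maps $s\mapsto s\pm(\varphi(s)-\varphi(0))$ are nondecreasing. Hence, if $j$ and $j'$ attain the maximum and minimum of $x$ on $S_i$,
\[
\omega_i(x\pm v)=\omega_i(x)\pm\big(\varphi(x_j)-\varphi(x_{j'})\big).
\]
This proves the identity in the statement.

Suppose that $\omega_i(x)\ge2\theta$. Then $l=\lfloor x_j/\theta\rfloor$ and $l'=\lfloor x_{j'}/\theta\rfloor$ differ by at least $2$, so $l,l+1,l',l'+1$ are distinct. With probability $1/8$,
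\[
\xi_l=\xi_{l+1}\ne\xi_{l'}=\xi_{l'+1},
\]
and then $|\varphi(x_j)-\varphi(x_{j'})|=\theta$. The total weight $\sum\beta_i$ of the indices for which this event occurs has expectation $\frac18\sum_{i:\omega_i(x)\ge2\theta}\beta_i$. At most $2d+2$ bits are relevant, and each event depends on four of them. Fixing the bits one at a time, without decreasing the conditional expectation, gives the required $v$.

\emph{Form B2.} Decompose $x$ by Lemma~\ref{lem:conf}. Set $\alpha_k=\min\{1,\chi\theta/\|c_k\|\}$ and $v=\sum_{k=1}^r\alpha_kc_k$. Then $\|v\|\le d\chi\theta$. Since $1\pm\alpha_k\ge0$, \eqref{eq:conf} gives
\[
\omega_i(x\pm v)=\omega_i(x)\pm\delta_i,
\qquad
\delta_i=\sum_{k=1}^r\alpha_k\omega_i(c_k).
\]
If some $k$ has $\omega_i(c_k)>0$ and $\alpha_k<1$, then $\delta_i\ge\alpha_k\|c_k\|/\chi=\theta$. Otherwise, $\delta_i=\omega_i(x)$. Thus, $\delta_i\ge\theta$ for every $i$ with $\omega_i(x)\ge2\theta$.
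\end{proof}

\subsection{Proposition~\ref{pr:step}}

We begin by bounding the error of each tangent.

\begin{lemma}
\label{lem:tan}
Let $s\ge0$.
\begin{itemize}
\item[(i)] If $|s-s_i|\le\theta$, then $\ell_i(s)\le\kappa_i(s)+\beta_i$.
\item[(ii)] If $\kappa_i$ is $\rho$-smooth, then $\ell_i(s)\le\kappa_i(s)+\beta_i+2\rho(s-s_i)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $s_i<2\theta$, then $s$ and $s_i$ lie in $[0,3\theta)$, and $\ell_i(s)=\tk_i(s)\le\kappa_i(s)$. If $s_i\ge2\theta$, consider the nonnegative convex function $\ell_i-\tk_i$. Its values at $s_i\pm\theta$ add up to $\beta_i$, so it is at most $\beta_i$ between these points. Now use $\tk_i\le\kappa_i$.

(ii) Note that $\beta_i\ge0$. If $s_i\ge3\theta$, then $\ell_i$ is the tangent of $\kappa_i$ at $s_i$, and $\ell_i(s)-\kappa_i(s)\le\frac\rho2(s-s_i)^2$.

Let $s_i<3\theta$, so that $\ell_i(s)=\lambda_is$. This is at most $\kappa_i(s)$ for $s\le3\theta$. By (i), only the case $s>3\theta$ and $s-s_i>\theta$ remains. The function $\kappa_i(s)+\frac\rho2s^2$ is convex and vanishes at zero, so its ratio to $s$ is nondecreasing. Comparing $s$ with $3\theta$ gives
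\[
\lambda_is-\kappa_i(s)\le\frac\rho2\,s\,(s-3\theta).
\]
Finally, $s-3\theta\le s-s_i$ and $s\le3\theta+(s-s_i)\le4(s-s_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:step}]
Recall that $\eta=\tau\Gamma\theta^2$. By the hypothesis and Corollary~\ref{cor:round}, $F(x)-\eta<\tF(u)+\frac98\eta$. By the choice of $u$,
\begin{equation}
\min\{\tF(z),\tF(x+v),\tF(x-v)\}\ge F(x)-\tfrac{17}8\eta.
\label{eq:fail}
\end{equation}

We first bound $\sum_i\beta_i$. Let $\delta_i=|\omega_i(x+v)-s_i|$. By Proposition~\ref{pr:probe}, the two numbers $\omega_i(x\pm v)$ are $s_i+\delta_i$ and $s_i-\delta_i$. By concavity, the function
\[
b_i(\delta)=2\tk_i(s_i)-\tk_i(s_i+\delta)-\tk_i(s_i-\delta)
\]
is nonnegative and nondecreasing on $[0,s_i]$. In particular, $b_i(\delta_i)\ge\beta_i$ whenever $\delta_i\ge\theta$. Since $\beta_i=0$ for $s_i<2\theta$, Proposition~\ref{pr:probe} gives $\sum_ib_i(\delta_i)\ge\frac18\sum_i\beta_i$. Using \eqref{eq:fail}, $\tF(x)\le F(x)$ and A2,
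\[
-\tfrac{17}4\eta
\le\tF(x+v)+\tF(x-v)-2\tF(x)
\le L\|v\|^2-\sum_ib_i(\delta_i)
\le\eta-\frac18\sum_i\beta_i.
\]
Therefore,
\begin{equation}
\sum_i\beta_i\le42\eta.
\label{eq:sumbeta}
\end{equation}

Next, $\tF\le Q$ by A2 and concavity. Also by A2,
\[
f(x)+\langle\nabla f(x),y-x\rangle\le f(y)+\frac\tau2\|y-x\|^2.
\]
Hence, for every $y$, \eqref{eq:fail} and the choice of $z$ give
\begin{equation}
F(x)-\tfrac{17}8\eta\le Q(z)\le Q(y)+\eta
\le f(y)+\tau\|y-x\|^2+\sum_i\ell_i(\omega_i(y))+\eta.
\label{eq:chain}
\end{equation}
As $\omega_i$ is a seminorm, $|\omega_i(y)-s_i|\le\omega_i(y-x)$.

In case (i), this is at most $\theta$. Lemma~\ref{lem:tan}(i) and \eqref{eq:sumbeta} then give $\sum_i\ell_i(\omega_i(y))\le g(y)+42\eta$. In case (ii), Lemma~\ref{lem:tan}(ii) gives the same bound with $2\rho\sum_i\omega_i(y-x)^2$ added. Both claims follow from \eqref{eq:chain}, because $\frac{17}8+1+42<46$.
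\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
The objective at the current point never increases, and its total decrease is at most $\Delta$.

(i) Split the calls of stage $t$ into runs, each ending with a success or with the end of the stage. A run that succeeds at $\eta=2^k\epsilon_t$ contains $k+1\le2^k$ calls, and decreases $F$ by at least $2^k\epsilon_t$. Its length is thus at most its decrease divided by $\epsilon_t$. In particular, the stage is finite. Its last run consists of $t$ failures. The number of calls in stages $1,\dots,t$ is therefore at most
\[
\sum_{j=1}^t\Big(\frac{F(x^{j-1})-F(x^j)}{\epsilon_j}+j\Big)
\le\frac\Delta{\epsilon_t}+\frac{t(t+1)}2\le2^{t+1}.
\]

(ii) Fix $y$, and let $R=\tau\Gamma\omega(y-x^t)^2$. Let $\eta$ be the smallest number of the form $2^k\epsilon_t$, with integer $k\ge0$, such that $\eta\ge R$. Then $\eta\le\epsilon_t+2R$. If $\eta<\Delta$, the call $\mathrm{step}(x^t,\eta)$ failed in the last run of the stage, and Proposition~\ref{pr:step}(i) gives
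\[
F(x^t)-F(y)\le\tau\|y-x^t\|^2+46\eta.
\]
If $\eta\ge\Delta$, the same bound holds because $F(x^t)-F(y)\le\Delta$. This proves \eqref{eq:main}.

(iii) Apply Proposition~\ref{pr:step}(ii) to the failed call $\mathrm{step}(x^t,\epsilon_t)$.

(iv) Since $F(x^t)\le F(x^0)$, the iterates are bounded by A1. Let $x^{t_k}\to x^*$. Lower semicontinuity gives $\liminf_kF(x^{t_k})\ge F(x^*)$. Passing to the limit in \eqref{eq:main} for each fixed $y$, we get
\[
F(y)\ge F(x^*)-\tau\|y-x^*\|^2-92\tau\Gamma\omega(y-x^*)^2.
\]
The subtracted terms are $O(\|y-x^*\|^2)$, and so $0\in\hat\partial F(x^*)$.
\end{proof}

\subsection{Corollary~\ref{cor:main}}

\begin{proof}
Under B1, $\omega(e)^2\le2\|e\|^2$ and $\tau+184\tau d\le185\tau d$. Under B2, $\omega(e)^2\le\max_i\|a_i\|^2\|e\|^2$. In both cases, Theorem~\ref{thm:main} gives $G_M(x^t)\le46\epsilon_t$ and $G_M(x^*)=0$.

After $T\ge4$ calls, stage $1$ is complete. If stage $t+1$ is not complete, then $T<2^{t+2}$, and so $46\epsilon_t\le184\Delta/T$.

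Let $\bar x$ minimize the coercive, lower semicontinuous function $F(y)+M\|y-x^t\|^2$. Then
\[
F(\bar x)+M\|\bar x-x^t\|^2\le F(x^t)\le F(\bar x)+\frac M2\|\bar x-x^t\|^2+G_M(x^t).
\]
This gives the bound on $\|\bar x-x^t\|^2$. The remaining bound follows from $2M(x^t-\bar x)\in\hat\partial F(\bar x)$.
\end{proof}

\subsection{Theorem~\ref{thm:hard}}

We reduce from the following problem.

\begin{lemma}[\citealp{djpsy}]
Given an unweighted graph with three terminal vertices, it is NP-hard to compute the smallest number $\mathrm{OPT}$ of edges whose removal separates the terminals from each other.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let the graph have $n$ vertices and $m\ge1$ edges. For a positive integer $k$ to be chosen, put
\[
M'=k^2,\qquad r=\frac1{4nk},\qquad\epsilon=\frac{r^2}{2(1+M')}.
\]
Write $x=(x_N,x')$. The block $x_N$ has one coordinate for each nonterminal vertex. The block $x'$ contains the three terminals and some auxiliary coordinates. Let $\mathrm{cut}(x)$ count the edges of the given graph whose endpoints have different values, and set
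\[
F(x)=\mathrm{cut}(x)+\tfrac12\|x_N\|^2+P(x').
\]
We will construct $P\ge0$ and a point $b$ with $P(b)=0$, such that
\begin{equation}
P(x')\le m\ \Longrightarrow\ \text{the three terminal values are distinct and lie in }[-r,r].
\label{eq:pin}
\end{equation}
The initial point is $x^0=(0,b)$, so that $F(x^0)\le m$.

\emph{Recovering $\mathrm{OPT}$.} Suppose that $F(x)\le F(x^0)$ and $G_{M'}(x)\le\epsilon$. By \eqref{eq:pin}, the terminal values are distinct, so $\mathrm{cut}(x)\ge\mathrm{OPT}$.

Let $S$ be the set of nonterminals whose values differ from all three terminal values. An uncut edge that meets $S$ lies inside $S$. Multiplying $x_S$ by $M'/(1+M')$ therefore does not increase the cut. Using this point in the definition of $G_{M'}$ gives
\[
\epsilon\ge\frac{\|x_S\|^2}{2}\Big(1-\frac{M'^2}{(1+M')^2}-\frac{M'}{(1+M')^2}\Big)
=\frac{\|x_S\|^2}{2(1+M')}.
\]
Hence $\|x_S\|\le r$, and all nonterminal values lie in $[-r,r]$.

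Take a partition of the vertices into three parts, each containing one terminal, with $\mathrm{OPT}$ edges between the parts. Define $y$ by keeping $x'$ and giving each nonterminal the value of its terminal. Then $\mathrm{cut}(y)=\mathrm{OPT}$, $\|y_N\|^2\le nr^2$ and $\|y-x\|^2\le4nr^2$. Thus,
\[
\mathrm{cut}(x)-\mathrm{OPT}\le\epsilon+\tfrac12nr^2+2M'nr^2\le\tfrac1{64}+\tfrac1{32}+\tfrac18<1,
\]
and so $\mathrm{cut}(x)=\mathrm{OPT}$.

Since $G_{M'}\le G_M$ for $M\le M'$, it remains to construct $P$, with $M\le k^2$ and with $k$ and $d$ polynomial in $n$ and $m$.

\emph{Case (i).} Let $W=513mn^2k^2$. Make each terminal the center of a star with $W-1$ auxiliary leaves. Give every star edge a Potts penalty of weight $m+1$. Let $b$ equal $-r/2$, $0$ and $r/2$ on the three stars, and let $P$ be the sum of these penalties and $\frac12\|x'-b\|^2$.

If $P(x')\le m$, then $x'$ is constant on each star. Each constant is within $\sqrt{2m/W}<r/4$ of its target. This proves \eqref{eq:pin}.

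Put $C=1540mn^2$ and $k=C^{\lceil1/a\rceil}$. Then $d=n+3(W-1)\le Ck^2\le k^{2+a}$, and hence $d^{1-a}\le k^2$.

\emph{Case (ii).} Use one auxiliary coordinate, listed first in $x'\in\R^4$. Then $d=n+1$, and we take $k=d^c$. Put
\[
\delta=\frac r{13m},\qquad
q=\frac{(1-2\delta^2,\,-2\delta,\,0,\,2\delta)}{1+2\delta^2},\qquad
b=4mq,\qquad
W=\frac{12m^2}{\delta^2}.
\]
The vector $q$ is rational and has unit norm. Define
\[
P(x')=W\big(\|x'\|-\langle q,x'\rangle\big)+\tfrac12\|x'-b\|^2.
\]
The term $W\|x'\|$ belongs to $g$, and the other terms belong to $f$. Clearly, $P\ge0$ and $P(b)=0$.

Suppose that $P(x')\le m$, and write $x'=\alpha q+e$ with $e\perp q$. As $\|x'-b\|\le\sqrt{2m}\le2m$, we have $2m\le\alpha\le\|x'\|\le6m$. Therefore,
\[
\|e\|^2=(\|x'\|-\alpha)(\|x'\|+\alpha)\le\frac mW\cdot12m=\delta^2.
\]
The terminal values are thus within $\delta$ of $-\alpha\gamma$, $0$ and $\alpha\gamma$, where $\gamma=2\delta/(1+2\delta^2)\in(\delta,2\delta)$. Since $2\delta<\alpha\gamma<12m\delta$, they are distinct and at most $13m\delta=r$ in absolute value. This proves \eqref{eq:pin}.

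In both cases, $f$ has identity Hessian and $F\ge0$. The input length and $F(x^0)/\epsilon$ are polynomial in $n$ and $m$. An algorithm as in the statement would therefore compute $\mathrm{OPT}$ in polynomial time.
\end{proof}

\end{document}
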